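\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\PD}{\mathbb{P}_{\mathcal{D}}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Calibration Theorem for\\ Ensemble-Based Debiasing Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ensemble-based debiasing corrects a classifier by dividing its target probabilities by those of a bias-only model. Xiong et al.\ (2021) showed that, once the calibration error of the bias-only model passes a threshold, further miscalibration can only hurt the debiased classifier. In this paper, we give a short proof of their theorem, including the bounds on the threshold in both regimes. The proof follows one input at a time and needs neither a computation of distributions nor a derivative. It also gives a sharper result: in the first regime we obtain the smallest threshold valid for all distributions with the given parameters, and in the second regime no threshold is needed. A few clauses of the original statement fail when read literally, and we give their correct forms together with counterexamples.
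\end{abstract}

\section{Introduction}

Classifiers often rely on features that predict the label in the training data but not elsewhere. In natural language inference, for example, they exploit word overlap~\citep{mccoy} or cues in the hypothesis alone~\citep{gururangan}. \emph{Ensemble-based debiasing} (EBD) methods~\citep{clark,he,zhang} respond by fitting a \emph{bias-only model} to such features and discounting its predictions while the \emph{main model} is trained.

The main theorem of \citet[Theorem~1]{xiong} explains why the bias-only model should be calibrated. On a set of inputs where this model is constant, the debiasing performance declines with the calibration error beyond a threshold $\delta$. The theorem bounds $\delta$ in two regimes, according to how certain the label is given the signal features. The original proof computes a conditional law of the posterior, studies the increments of two error rates, and ends with the sign analysis of a derivative. We know of no other proof.

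In this paper, we show that these computations can be avoided. The output $t$ of the bias-only model acts as a cutoff on the posterior of class $0$, so raising $t$ can only change a prediction from $0$ to $1$. Once $t$ reaches an explicit value $L$, every input that should receive label $1$ has received it, and each further change is a mistake. The same holds in the other direction below an explicit value $U$. The bounds on $\delta$ are then read off from $L$ and $U$.

The paper makes three contributions.
\begin{itemize}
\item We give a self-contained proof of the theorem in about half a page. It applies to discrete and continuous features alike.
\item We determine the optimal threshold as a function of the parameters in the theorem.
\item We identify the clauses of the original statement that need qualification, and show that the qualifications are necessary.
\end{itemize}

\section{Related Work}

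\paragraph{Ensemble-based debiasing.}
The setting below covers Product-of-Experts~\citep{clark}, DRiFt~\citep{he} and Inverse-Reweight~\citep{zhang}. The factorization of the posterior under conditional independence is used in~\citep{clark,he}, and the same assumption underlies later work on group invariant learning~\citep{chen}. \citet{sanh} examine how the confidence of a weak model affects the gradients of the main model. The closest work is \citet{xiong}, to whom the model and the theorem are due. The cutoff rule~\eqref{eq:cutoff} and the numbers $L$ and $U$ also occur in their proofs, where $L$ and $U$ delimit a gap in the distribution of the posterior. We use these numbers as bounds on individual inputs, which hold whether or not there is a gap.

\paragraph{Moving the decision threshold.}
It is classical that reweighting two classes rescales the posterior odds and amounts to moving a decision threshold~\citep{elkan,saerens}. Our argument applies this view to the bias-only model. A certainty level above $\frac12$, in the sense defined below, is the margin condition of \citet{massart}. \citet{jiao} use margin conditions to study detectors built from estimated priors. Our proofs do not depend on results from these papers.

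\section{Formalization of EBD Methods}
\label{sec:form}

We work in the setting of \citet{xiong}. An input $X=(X^S,X^B)$ consists of signal features and bias features. Under the training distribution $\PD$, the label $Y\in\{0,1\}$ is balanced, and $X^S$ and $X^B$ are independent given $Y$. Write
\[
s=\PD(Y=0\mid X^S),\qquad b=\PD(Y=0\mid X^B),\qquad a=\PD(Y=0\mid X).
\]
These are functions of the input, and we ignore null sets of inputs throughout. Bayes' rule gives the decomposition (Appendix~\ref{app:decomp})
\begin{equation}
\label{eq:decomp}
a=F(s,b),\qquad F(s,b):=\frac{sb}{sb+(1-s)(1-b)} .
\end{equation}
In words, the odds of $a$ are the product of the odds of $s$ and of $b$. Thus $F(\frac12,b)=b$, and $F$ is strictly increasing in either argument when the other lies in $(0,1)$.

The bias-only model $f_B$ is a function of $X^B$ that returns class probabilities $(p^b_0,p^b_1)$. The ideal debiased model analyzed in~\citep{xiong} gives class $i$ a probability proportional to $\PD(Y=i\mid X)/p^b_i$. When $p^b_0(x)=t$, it therefore compares $a/t$ with $(1-a)/(1-t)$ and predicts
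\begin{equation}
\label{eq:cutoff}
\tilde Y_t(x)=
\begin{cases}
0 & \text{if } t<a(x),\\
1 & \text{if } t>a(x).
\end{cases}
\end{equation}
The prediction is \emph{correct} if it equals the label preferred by the signal,
\[
Y(x):=\operatorname{argmax}_{i}\ \PD(Y=i\mid X^S=x^s).
\]
Ties in either definition may be broken by any fixed rule. At $t\in\{0,1\}$, where the ratios are undefined, $\tilde Y_t(x)$ is taken as its limit from inside $(0,1)$.

\section{Analysis of the Bias-only Model}

We first state the results, and then compare the statement and the proof with the original ones.

\subsection{Theoretical Analysis}

Fix $l\in[0,1]$ and consider the level set $\cS=\{x\mid p^b_0(x)=l\}$, with $\PD(\cS)>0$.\footnote{For continuously distributed outputs, define $m$ and $A$ using a regular conditional distribution given $p^b_0=l$. The same proof then applies for almost every $l$.} Put
\[
m=\PD(Y=0\mid\cS),\qquad
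A(t)=\PD\bigl(\{x\in\cS\mid \tilde Y_t(x)=Y(x)\}\bigr).
\]
The calibration error on $\cS$ is $|l-m|$, and the debiasing performance is $A(l)$. As in the proof in~\citep{xiong}, the calibration error is varied by changing the output $t$ on this fixed set.

\begin{definition}
A number $\delta\ge0$ is a \emph{deviation threshold} if $A(t')\le A(t)$ whenever $m+\delta\le t\le t'\le1$ or $0\le t'\le t\le m-\delta$.
\end{definition}

So once the calibration error is at least $\delta$, the performance declines as the error grows. Let $\alpha=\inf\max\{s,1-s\}\in[\frac12,1]$ be the \emph{certainty level} of the signal. Given $l_0$ and $\epsilon$ with $0<l_0-\epsilon<l_0+\epsilon<1$, set
\[
u=l_0-\epsilon,\qquad v=l_0+\epsilon,\qquad L=F(1-\alpha,v),\qquad U=F(\alpha,u).
\]
The constants in the original statement are
\[
N=2l_0(1-l_0)+2\epsilon^2,\qquad
\alpha_*=\frac12+\frac{\epsilon}{N},\qquad
C=u-L=u-\frac{v}{v+(1-v)\frac{\alpha}{1-\alpha}},
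\]
where the last expression is read as $u$ when $\alpha=1$. The following is Theorem~1 of~\citep{xiong}, with the thresholds made explicit.

\begin{theorem}
\label{thm:main}
Suppose that $b\in(l_0-\epsilon,l_0+\epsilon)$ on $\cS$.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_*$, there is a deviation threshold with $0<\delta<2\epsilon$. One can take $\delta=\max\{L-u,\,v-U\}$ when $\alpha>\frac12$, and $\delta=\max\{v-m,\,m-u\}$ when $\alpha=\frac12$.
\item[(ii)] If $\alpha\ge\alpha_*$, every $\delta\ge0$ is a deviation threshold. In particular, $\delta=C+\epsilon$ is a positive one with $C<\delta<2\epsilon+C$. Moreover, all predictions on $\cS$ are correct for $t\in[L,U]$. If $l_0\ge\frac12$, the distance from $m$ to the farther end of this interval also lies strictly between $C$ and $2\epsilon+C$.
\item[(iii)] The constant $C$ is strictly increasing in $\alpha$ and has the sign of $\alpha-\alpha_*$. We always have $\epsilon/N<\frac12$, and $2\epsilon\le\epsilon/N$ holds exactly when $\frac12\notin(u,v)$.
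\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Any number above a threshold is again a threshold, so the lower bound $C<\delta$ says little by itself. The last two sentences of (ii) record the geometric fact behind that bound in the original proof, which also takes $l_0$ above $\frac12$. Exchanging the labels gives the same fact for $l_0<\frac12$, with $U-v$ in place of $C$.

The next result is not needed for Theorem~\ref{thm:main}. It shows that the short argument loses nothing in the first regime.

\begin{theorem}
\label{thm:sharp}
Fix $l_0$ and $\epsilon$ as above, and let $\frac12\le\alpha<\alpha_*$. The smallest number that is a deviation threshold for all distributions and level sets satisfying the hypothesis of Theorem~\ref{thm:main} with these parameters is $\max\{L-u,\,v-U\}$.
\end{theorem}

Together, the theorems describe the role of certainty. As $\alpha$ rises from $\frac12$ to $\alpha_*$, the optimal threshold falls from $2\epsilon$ to $0$. Beyond $\alpha_*$, there is a growing interval of outputs around $m$ on which miscalibration causes no error.

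\subsection{Relation to the Original Statement}

Theorem~\ref{thm:main} differs from the wording in~\citep{xiong} at the following points.

\paragraph{Meaning of decline.}
Decline means that $A$ does not increase as $t$ moves away from $m$ on either side. This is also what the original proof concludes. Strict decline is false in general, and so is a comparison between outputs on opposite sides of $m$ (Appendix~\ref{app:examples}). The decline is strict whenever the cutoff passes a positive mass of inputs. Indeed, by the first step of the proof, an input in $\cS$ with $L\le t<a<t'$ or $t'<a<t\le U$ is classified correctly at $t$ and incorrectly at $t'$, and no input improves.

\paragraph{Dependence of the threshold.}
For $\alpha>\frac12$, our thresholds depend only on $(l_0,\epsilon,\alpha)$, as the original statement asks. At $\alpha=\frac12$, Theorem~\ref{thm:sharp} shows that the best such threshold equals $2\epsilon$. The strict bound $\delta<2\epsilon$ then requires some dependence on the distribution, and we use only $m$. The threshold in the original proof, which is the distance from $m$ to an optimal output, also depends on the distribution.

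\paragraph{Side inequalities.}
The original statement asserts $C>0$ in the second regime, but $C=0$ at the boundary point $\alpha=\alpha_*$. It also contains the chain $2\epsilon\le\epsilon/N<\frac12$, whose first inequality fails for $l_0=0.5$ and $\epsilon=0.1$. The chain is therefore a condition on the parameters. It implies our assumption $0<u<v<1$, because it gives $v-u<\frac12$ and $2u(1-v)=N-2\epsilon>0$.

Even without that assumption, $\max\{v-m,\,m-u\}<2\epsilon$ is a threshold. By~\eqref{eq:decomp}, on $\cS$ we have $a\le b<v$ when $Y(x)=1$ and $a\ge b>u$ when $Y(x)=0$. The first step of the proof thus applies with $(v,u)$ in place of $(L,U)$.

\paragraph{Inputs of the bias-only model.}
We state explicitly that $f_B$ sees only $X^B$. The original proof uses this when it writes $m$ as an average of $b$, and the theorem fails without it (Appendix~\ref{app:examples}).

\subsection{Comparison with the Original Proof}

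The proof in~\citep{xiong} takes the posteriors to be discrete and starts with a lemma giving the law of $a$ on each level set of $b$. It splits the error into a false reversal rate and a false agreement rate, computes the increments of their sum, and finds the signs of these increments by averaging over $b$. We replace all of this with the two implications in~\eqref{eq:key}.

For the second regime, the original proof compares $u-L$ with $U-v$ by differentiating their difference in $\alpha$ and examining a quadratic. We only need the fact that the two quantities are fractions with the same numerator, as shown in~\eqref{eq:gaps}. That numerator also locates the boundary $\alpha_*$ between the regimes.

\section{Conclusions and Future Work}

The calibration theorem for EBD methods follows from two facts: each prediction switches at most once as the bias-only output moves, and the posterior is monotone in the signal and in the bias. This gives a short proof with optimal thresholds. Like the original theorem, our results concern two classes and an ideal main model. It would be useful to find the corresponding thresholds for several classes, and for main models fitted to finite samples.

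\appendix

\section{Proof of the Decomposition}
\label{app:decomp}

Since the labels are balanced, the law of $X^S$ given $Y=0$ has density $2s$ with respect to the marginal law of $X^S$. Given $Y=1$, the density is $2(1-s)$. The same holds for $X^B$ with $b$ in place of $s$. By conditional independence, the two class-conditional densities of $X$ with respect to the product of the marginals are $4sb$ and $4(1-s)(1-b)$. Bayes' rule with equal priors gives~\eqref{eq:decomp}. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Step 1: monotonicity.}
If $\alpha=1$, then $a=s\in\{0,1\}$ on $\cS$, and every prediction is correct for every $t$. If $\alpha<1$, then $u<b<v$ and the monotonicity of $F$ give, for $x\in\cS$,
\begin{equation}
\label{eq:key}
Y(x)=1\ \Rightarrow\ s\le1-\alpha\ \Rightarrow\ a<L,
\qquad\quad
Y(x)=0\ \Rightarrow\ s\ge\alpha\ \Rightarrow\ a>U .
\end{equation}
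In either case, by~\eqref{eq:cutoff}, all inputs with $Y(x)=1$ are classified correctly when $t\ge L$, and all inputs with $Y(x)=0$ are classified correctly when $t\le U$. Raising $t$ can only change a prediction from $0$ to $1$. Hence $A$ is non-increasing on $[L,1]$ and non-decreasing on $[0,U]$, so
\begin{equation}
\label{eq:threshold}
\text{every }\delta\ge\max\{0,\ L-m,\ m-U\}\text{ is a deviation threshold.}
\end{equation}

\paragraph{Step 2: the constants.}
Since $\cS$ is determined by $X^B$, we have $m=\mathbb{E}[b\mid\cS]\in(u,v)$. In terms of $u$ and $v$, we have $N=u(1-v)+v(1-u)$ and $N\alpha_*=v(1-u)$. Putting each difference over a common denominator gives
\begin{equation}
\label{eq:gaps}
u-L=\frac{N(\alpha-\alpha_*)}{(1-\alpha)v+\alpha(1-v)},
\qquad
U-v=\frac{N(\alpha-\alpha_*)}{\alpha u+(1-\alpha)(1-u)} .
\end{equation}

(i) Let $\frac12<\alpha<\alpha_*$. Then $L<F(\frac12,v)=v$ and $U>F(\frac12,u)=u$, while~\eqref{eq:gaps} gives $L>u$ and $U<v$. So $\max\{L-u,\,v-U\}$ lies in $(0,2\epsilon)$, and it is a threshold by~\eqref{eq:threshold}. If $\alpha=\frac12$, then $L=v$ and $U=u$, and~\eqref{eq:threshold} gives the threshold $\max\{v-m,\,m-u\}\in(0,2\epsilon)$.

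(ii) Let $\alpha\ge\alpha_*$. By~\eqref{eq:gaps}, $L\le u<m<v\le U$. Thus $C\ge0$, every $\delta\ge0$ is a threshold by~\eqref{eq:threshold}, and all predictions are correct for $t\in[L,U]$ by Step~1. The second denominator in~\eqref{eq:gaps} minus the first is $(2\alpha-1)(2l_0-1)$, so $U-v\le C$ when $l_0\ge\frac12$. In that case
\[
C<m-L<C+2\epsilon\qquad\text{and}\qquad U-m<C+2\epsilon .
\]

(iii) As $L$ is strictly decreasing in $\alpha$, $C=u-L$ is strictly increasing, and its sign is given by~\eqref{eq:gaps}. The remaining claims follow from $N-2\epsilon=2u(1-v)>0$ and $1-2N=(1-2u)(1-2v)$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

We first describe how to build distributions. Take laws $\mu$ and $\nu$ for $X^S$ and $X^B$, and $(0,1)$-valued functions $s(x^s)$ and $b(x^b)$, each of mean $\frac12$. Define
\begin{equation}
\label{eq:build}
\PD(Y=0,dx)=2sb\,\mu(dx^s)\nu(dx^b),\qquad
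\PD(Y=1,dx)=2(1-s)(1-b)\,\mu(dx^s)\nu(dx^b).
\end{equation}
The product form gives conditional independence. Integrating out either feature shows that the labels are balanced, the marginals are $\mu$ and $\nu$, and the two posteriors are $s$ and $b$.

By~\eqref{eq:threshold} and~\eqref{eq:gaps}, $\max\{L-u,\,v-U\}$ is always a threshold. Let $\delta\ge0$ be smaller. Exchanging the labels exchanges $L-u$ and $v-U$, so we may assume $u+\delta<L$. Since $\alpha<\alpha_*<1$, continuity provides $\beta\in(\alpha,1)$ and $b_2\in(u,v)$ with
\[
u+\delta<a_*:=F(1-\beta,b_2)<b_2 .
\]
Let $X^S=s$ be uniform on the set $V=\{1-\beta,1-\alpha,\alpha,\beta\}$, so that the certainty level is $\alpha$. Choose $b_1\in(u,a_*-\delta)$ with $F(s,b_1)\ne a_*$ for all $s\in V$; this excludes at most four values. Choose $w\in(0,1)$ so small that $(1-w)b_1+wb_2<a_*-\delta$.

Let $X^B$ take four values with probabilities $\frac{1-w}2,\frac w2,\frac{1-w}2,\frac w2$, on which $b$ equals $b_1,b_2,1-b_1,1-b_2$, respectively. Define $\PD$ by~\eqref{eq:build}, and let $f_B$ output $l$ on exactly the first two values. Then $b\in(u,v)$ on $\cS$, and $m+\delta<a_*$.

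Exactly one of the finitely many inputs in $\cS$ has $a=a_*$, namely the one with $(s,b)=(1-\beta,b_2)$. It has positive probability and $Y(x)=1$. For small $h>0$, therefore, $m+\delta\le a_*-h$ and $A(a_*+h)>A(a_*-h)$. So $\delta$ is not a deviation threshold. \qed

\section{Counterexamples to Stronger Readings}
\label{app:examples}

Both examples use~\eqref{eq:build} with $X^S=s$, with $X^B=b$ uniform on $\{0.3,0.7\}$, and with $l_0=0.7$.

\paragraph{Strict decline and comparison across sides.}
Let $s$ be uniform on $\{0.4,0.6\}$, and take $\cS=\{b=0.7\}$ and $\epsilon=0.1$. Then $m=0.7$ and $\alpha=0.6<\alpha_*=\frac8{11}$. The set $\cS$ has two inputs. One has $Y(x)=0$, $a=\frac79$ and probability $0.27$. The other has $Y(x)=1$, $a=\frac{14}{23}$ and probability $0.23$. Thus $A$ is constant on $[0,0.5]$, where the calibration error is at least $2\epsilon$. Also $A(0.3)=0.27>0.23=A(0.95)$, although the respective calibration errors satisfy $0.4>0.25>2\epsilon$.

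\paragraph{A bias-only model that sees the signal.}
Let $s$ be uniform on $(0,1)$, so that $\alpha=\frac12$, and suppose that $\cS=\{b=0.7,\ a>0.8\}$ were allowed as a level set. Then $m=\mathbb{E}[a\mid\cS]>0.8$, and $Y(x)=0$ throughout $\cS$. Hence $A(t)=\PD(\cS\cap\{a>t\})$ strictly increases as $t$ falls from $m$ to $0.8$. Every deviation threshold is therefore at least $m-0.8$, which exceeds $2\epsilon$ when $\epsilon$ is small.

\end{document}
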